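\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\pst}{\mathrm{pst}}
\newcommand{\ant}{\mathrm{ant}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\begin{center}
{\Large\bf A characterization of pairwise Markov properties\\[1mm] for regression graphs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} {\small A pairwise Markov property attaches one conditional independence to each missing edge of a regression graph. Four choices of the conditioning sets are known to be equivalent for distributions that are compositional graphoids. We allow arbitrary conditioning sets and determine all choices which are equivalent to these four node by node. The criterion concerns the chordless cycles of a digraph built from the conditioning sets, and it can be checked in polynomial time. Every choice that meets it is equivalent to the global Markov property. For every other choice, the node-by-node equivalence fails already for a regular Gaussian distribution. Some of the new equivalences cannot be derived from the six properties of a compositional graphoid, and we identify those that can. For the statements of a single node, we also find exactly when intersection, composition or both may be dropped.}

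\section{Introduction}

Regression graphs describe data generated in stages. A set of context variables comes first, and each later stage consists of one or several responses, regressed on variables of the earlier stages; see \citet{CoxWer93}, \citet{WerSad12}. A missing edge stands for a conditional independence of two variables, but the graph leaves much freedom in the choice of the conditioning set. One therefore wants to know which choices define the intended model.

\citet{SadWer16} considered four choices: the past of the pair, its anteriors, its joint parents, and the parents of one node. Their Theorem~1 says that the resulting pairwise Markov properties are equivalent for every distribution that is a compositional graphoid. By a theorem of \citet{SadLau14}, each is then equivalent to the global Markov property.

Later work has widened the class of graphs or added particular lists of independences. \citet{LauSad18} proved the equivalence of the anterior-based pairwise property and the global property for maximal chain mixed graphs, and they remarked that many other systems of pairwise statements typically generate the same model. \citet{JavVal18} compared further Markov properties of multivariate regression chain graphs, and \citet{MeeSad26} characterized the mixed graphs in which every missing edge has a separating set. For linear models, sufficient lists had been given by \citet{PeaMes99}, \citet{Shi00} and \citet{KanTia09}. We know of no earlier necessary and sufficient condition on the conditioning sets.

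Theorem~\ref{thm:1} gives such a condition. It concerns a strong form of equivalence, in which the statements belonging to one node are compared without help from those of other regressions. The four known properties are equivalent in this sense, and the theorem finds all others that are. A response with $n$ missing arrows admits at least $2^{n(n-1)/2}$ choices. The answer is the same for regular Gaussian distributions as for all distributions that are compositional graphoids. Theorem~\ref{thm:2} gives the corresponding answers under weaker assumptions, and shows that Theorem~\ref{thm:1} is out of reach of arguments which use only the properties of a compositional graphoid.

The proofs build on three earlier ideas. The independences of one variable in a compositional graphoid are organized in intervals of sets, the neighbourhood lattices of \citet{AmiAraZho22}. A cyclic list of independences forces equality in a closed chain of inequalities, an argument due to \citet{Stu92}. Finally, inverting a Gaussian covariance matrix complements the conditioning sets; see \citet{LneMat07}.

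Section 2 contains the graph-theoretic notions. In Section 3, we state, illustrate and prove the results. Section 4 discusses their scope.

\section{Some definitions for regression graphs and for digraphs}

A regression graph $G$ is a simple graph whose finite node set $N$ is partitioned into response components $g_1,\dots,g_Q$ and a context set $v$. Edges within $v$ are full lines. Edges within $g_q$ are dashed lines, and they connect $g_q$. Every other edge is an arrow, pointing to a node $i$ of some $g_q$ from a node of its past,
\[
\pst(i)=g_{q+1}\cup\dots\cup g_Q\cup v .
\]
We fix such an ordering and number the nodes accordingly, with the context nodes last. The parents, $\pa(i)$, are the nodes that send an arrow to $i$. The anteriors, $\ant(i)$, are the nodes other than $i$ from which $i$ is reached along full lines and then along arrows in their direction; either part of the path may be absent.

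To treat responses and context nodes together, put
\[
r_i=\pst(i)\ \text{ for a response } i,\qquad r_i=v\setminus\{i\}\ \text{ for } i\in v .
\]
Let $b_i$ be the set of nodes in $r_i$ that are coupled to $i$ by an edge, and let $s_i=r_i\setminus b_i$. For a response, $b_i=\pa(i)$. An uncoupled pair either has the form $i,j$ with $j\in s_i$, or it lies within one response component. In the second case we speak of a missing dashed line.

Conditioning sets will be recorded in an auxiliary digraph $D$ on a finite set $s$. Its edges $j\to k$ are called \emph{links}, to keep them apart from the arrows of $G$. There are no loops, but $j\to k$ and $k\to j$ may both be present. Write
\[
C_j=\{k\in s: j\to k\},\qquad \bar C_j=s\setminus(C_j\cup\{j\}).
\]
The sets $\bar C_j$ define the \emph{complement} of $D$. A \emph{cycle} is a sequence $j_1\to\dots\to j_m\to j_1$ of $m\ge2$ distinct nodes, and $j^+$ denotes the successor of $j$ on it. It is \emph{chordless} if there are no other links among its nodes. We use the same letter for a cycle and for its node set.

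A node $l\notin A$ \emph{splits} a set $A\subseteq s$ if some but not all nodes of $A$ have a link to $l$. A nonempty set that is split by no node is \emph{uniform}. This is a one-sided version of the modules of graph theory, which go back to \citet{Gal67}. Single nodes and $s$ itself are uniform. For a uniform set $A$, the sets
\[
K(A)=C_j\setminus A,\qquad T(A)=C_j\cup A
\]
do not depend on $j\in A$.

The \emph{hull} $H(M)$ of a nonempty set $M$ is obtained by adding splitting nodes, one at a time, until the set is uniform. A node that splits a subset of a uniform set must belong to that uniform set. Hence $H(M)$ is the smallest uniform set containing $M$. The central notion of this paper is the following.

\begin{quote}
A digraph is \emph{anchored} if, for every chordless cycle $M$, each node of $H(M)$ has a link to some node of $M$.
\end{quote}

A digraph without cycles is anchored, and so is one that consists of a single cycle. So is a transitive digraph, in which $j\to k\to l$ and $l\ne j$ imply $j\to l$, because there every cycle is uniform.

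\begin{lemma}\label{lem:cycle}
Let $R\subseteq s$ be covered by disjoint uniform sets, called classes. Among the cycles in $R$ whose links all join different classes, any shortest one is chordless and has its nodes in distinct classes.
\end{lemma}

\begin{proof}
Suppose that two of its nodes $j,k$ lie in one class. Since $k^+$ is outside this class, uniformity gives $j\to k^+$. Then $j\to k^+\to\dots\to j$ is a cycle of the same kind which omits $k$, a contradiction. So the nodes lie in distinct classes. Any further link among them would therefore join different classes and give a shorter cycle.
\end{proof}

\begin{lemma}\label{lem:test}
Whether a digraph on $n$ nodes is anchored can be decided in $O(n^4)$ steps.
\end{lemma}

\begin{proof}
Fix $l\in s$ and start with the single class $s\setminus\{l\}$. As long as some class is split by a node, divide it into the members with and without a link to that node. There are fewer than $n$ divisions, each found in $O(n^2)$ steps. The final classes are uniform, and a uniform set avoiding $l$ is never divided. Thus, for $l\notin M$, we have $l\in H(M)$ exactly when $M$ meets more than one class.

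A chordless cycle that meets more than one class has no link inside a class. Otherwise it would contain $j\to j^+\to k$ with $j,j^+$ in a class and $k$ outside it, and $j\to k$ would be a chord. Together with Lemma~\ref{lem:cycle}, this shows that $l$ violates the definition of an anchored digraph exactly when $\bar C_l$ contains a cycle whose links all join different classes. This is checked in $O(n^2)$ steps. Repeat for every $l$.
\end{proof}

\section{Pairwise Markov properties with arbitrary conditioning sets}

The variables $(X_n)_{n\in N}$ may take values in arbitrary measurable spaces. For disjoint node sets, $\alpha\ci\beta\cd\gamma$ means that $X_\alpha$ and $X_\beta$ are independent given $X_\gamma$. It holds trivially if $\alpha$ or $\beta$ is empty. With juxtaposition for union, consider
\begin{itemize}
\item[$(i)$] symmetry: $\alpha\ci\beta\cd\gamma\implies\beta\ci\alpha\cd\gamma$;
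\item[$(ii)$] decomposition: $\alpha\ci\beta\delta\cd\gamma\implies\alpha\ci\beta\cd\gamma$;
\item[$(iii)$] weak union: $\alpha\ci\beta\delta\cd\gamma\implies\alpha\ci\beta\cd\gamma\delta$;
\item[$(iv)$] contraction: $(\alpha\ci\beta\cd\gamma\delta$ and $\alpha\ci\delta\cd\gamma)\implies\alpha\ci\beta\delta\cd\gamma$;
\item[$(v)$] intersection: $(\alpha\ci\beta\cd\gamma\delta$ and $\alpha\ci\delta\cd\gamma\beta)\implies\alpha\ci\beta\delta\cd\gamma$;
\item[$(vi)$] composition: $(\alpha\ci\beta\cd\gamma$ and $\alpha\ci\delta\cd\gamma)\implies\alpha\ci\beta\delta\cd\gamma$.
\end{itemize}
Every distribution satisfies $(i)$ to $(iv)$, and one that satisfies all six is a compositional graphoid. A strictly positive density ensures $(v)$. Every Gaussian distribution, regular or not, satisfies $(vi)$; see \citet{Stu05}.

A \emph{system} $c$ assigns to each uncoupled pair of $G$ an arbitrary set $c_{ij}=c_{ji}\subseteq N\setminus\{i,j\}$. Its pairwise Markov property is
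\[
(Pc):\qquad i\ci j\cd c_{ij}\quad\text{for every uncoupled pair } i,j .
\]
The four properties of \citet{SadWer16} use $c_{ij}=v\setminus\{i,j\}$ for two context nodes. For a response $i$ and $j>i$, they use the following sets, with $i$ and $j$ removed:
\[
(P1):\ \pst(i),\qquad (P2):\ \ant(i)\cup\ant(j),\qquad (P3):\ \pa(i)\cup\pa(j),\qquad (P4):\ \pa(i).
\]

We group the statements of $(Pc)$ into lists, one for each node $i$ and one for each missing dashed line $i,j$:
\[
L_i(c)=\{\,i\ci j\cd c_{ij}: j\in s_i\,\},\qquad L_{ij}(c)=L_i(c)\cup L_j(c)\cup\{\,i\ci j\cd c_{ij}\,\}.
\]
For $(P1)$, these are the constraints on the regression of $X_i$, or of $(X_i,X_j)$, on $X_{r_i}$. Two pairwise properties are \emph{locally equivalent} for a distribution if each list holds for the first exactly when the corresponding list holds for the second. The lists cover all missing edges, so local equivalence implies equivalence.

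The \emph{conditioning digraph} $D_i$ has node set $s_i$ and a link $j\to k$ whenever $k\in c_{ij}$. We call $c$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $b_i\subseteq c_{ij}\subseteq r_i$ for every node $i$ and every $j\in s_i$;
\item[(A2)] for every missing dashed line $i,j$, the set $c_{ij}$ lies in $\pst(i)$ and contains at least one of the sets $\pa(i)$, $\pa(j)$;
\item[(A3)] every $D_i$ is anchored.
\end{itemize}
By Lemma~\ref{lem:test}, admissibility can be checked in polynomial time. The four systems above satisfy (A1) and (A2). Their digraphs are transitive for context nodes. For responses, they are transitive under $(P1)$ and $(P2)$, and they have no cycles under $(P3)$ and $(P4)$. All four are therefore admissible, and their equivalence is a special case of the next result.

\begin{theorem}\label{thm:1}
For every regression graph, every valid ordering and every system $c$, the following are equivalent:
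\begin{itemize}
\item[$(a)$] $c$ is admissible;
\item[$(b)$] $(Pc)$ is locally equivalent to $(P1)$ for every distribution that is a compositional graphoid;
\item[$(c)$] $(Pc)$ is locally equivalent to $(P1)$ for every regular Gaussian distribution on $\mathbb R^N$.
\end{itemize}
\end{theorem}

Two examples show the two sides of the proof. In both, the response $i$ has no parents and its past is $\{1,2,3\}$.

{\bf An anchored digraph.} Take $i\ci1\cd2$, $\ i\ci2\cd3$ and $i\ci3\cd1$. Let $f(Y)$ be the mean square of the conditional probability, given $X_Y$, of an event determined by $X_i$. It cannot decrease when $Y$ grows, so
\[
f(2)=f(12)\ge f(1)=f(13)\ge f(3)=f(23)\ge f(2).
\]
Equality holds throughout, which gives $i\ci2\cd1$ and $i\ci3\cd2$. Intersection yields $i\ci\{1,2\}$ and $i\ci\{2,3\}$. Decomposition and composition then yield $i\ci\{1,2,3\}$.

{\bf A digraph that is not anchored.} Take $i\ci1\cd\{2,3\}$, $\ i\ci2\cd1$ and $i\ci3$. Node $3$ splits the cycle $1\to2\to1$ and has no link to it. With independent standard normal variables $Z_1,\dots,Z_4$, put
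\[
X_1=Z_1-2Z_2+Z_3,\qquad X_2=Z_2-Z_1,\qquad X_3=Z_1,\qquad X_i=X_2+X_3+Z_4 .
\]
The first statement holds by construction. The other two hold because the covariances satisfy $\sigma_{i2}\sigma_{11}=6=\sigma_{i1}\sigma_{12}$ and $\sigma_{i3}=0$. Yet $X_i$ depends on its past. So it is not enough to choose each conditioning set between the parents and the past. Of the 64 digraphs on three nodes, the six relabellings of this one are the only ones that are not anchored.

\medskip
For the next three lemmas, fix a node $i$ at which (A1) holds and $s_i\neq\emptyset$. Drop the index from $b_i$, $s_i$ and $D_i$, so that $c_{ij}=b\cup C_j$. We compare $L_i(c)$ with the single statement
\begin{equation}\label{eq:local}
i\ci s\cd b .
\end{equation}
For $K\subseteq T\subseteq s$, the interval $[K,T]$ consists of all sets between $K$ and $T$. Call it \emph{null} if $i\ci T\setminus K\cd b\cup K$. By $(ii)$ and $(iii)$, subintervals of null intervals are null. In particular, \eqref{eq:local} always implies $L_i(c)$. Properties $(iv)$, $(v)$ and $(vi)$ give, in this order,
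\begin{align}
[K,Y],\ [Y,T]\ \text{null}&\implies[K,T]\ \text{null},\label{eq:con}\\
[K,Y],\ [K',Y]\ \text{null}&\implies[K\cap K',Y]\ \text{null},\label{eq:int}\\
[Y,T],\ [Y,T']\ \text{null}&\implies[Y,T\cup T']\ \text{null}.\label{eq:com}
\end{align}
For \eqref{eq:int}, apply $(v)$ to the disjoint sets $Y\setminus K$ and $K\setminus K'$. For \eqref{eq:com}, apply $(vi)$ to $T\setminus Y$ and $T'\setminus T$. Combining the three, we have in any compositional graphoid
\begin{equation}\label{eq:merge}
[K,T],\ [K',T']\ \text{null, with a common member}\implies[K\cap K',T\cup T']\ \text{null}.
\end{equation}
A set $A$ is \emph{settled} if it is uniform and $[K(A),T(A)]$ is null. Thus $L_i(c)$ says that all single nodes are settled, and \eqref{eq:local} says that $s$ is settled.

\begin{lemma}\label{lem:ring}
Let the distribution be a compositional graphoid. If $A_1,\dots,A_m$ are settled and $K(A_t)\subseteq T(A_{t+1})$ for all $t$, with indices modulo $m$, then $U=A_1\cup\dots\cup A_m$ is settled.
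\end{lemma}

\begin{proof}
Write $K_t=K(A_t)$ and $T_t=T(A_t)$. We have $K_t\setminus U\subseteq K_{t+1}\setminus U$ for all $t$, so these sets coincide and $U$ is uniform. Each node of $U$ lies in some $A_t$ and hence not in $K_t$. Therefore
\begin{equation}\label{eq:span}
K(U)=\textstyle\bigcap_tK_t,\qquad T(U)=\bigcup_tT_t .
\end{equation}

For an event $F$ determined by $X_i$ and for $Y\subseteq s$, put $p_Y=\Pr(F\mid X_{b\cup Y})$ and $f(Y)=\mathrm E(p_Y^2)$. For $Y\subseteq Y'$, the tower property gives
\[
f(Y')-f(Y)=\mathrm E\{(p_{Y'}-p_Y)^2\}\ge0 .
\]
Hence $[Y,Y']$ is null if and only if $f(Y)=f(Y')$ for every $F$. Now $f(T_t)=f(K_t)\le f(T_{t+1})$ for all $t$. The chain is closed, so equality holds throughout, and each $[K_t,T_{t+1}]$ is null.

In the sequence of null intervals $[K_1,T_1],[K_1,T_2],[K_2,T_2],\dots,[K_m,T_m]$, consecutive terms have a common member. Repeated use of \eqref{eq:merge}, together with \eqref{eq:span}, shows that $U$ is settled.
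\end{proof}

\begin{lemma}\label{lem:suff}
If $D$ is anchored, then $L_i(c)$ implies \eqref{eq:local} for every distribution that is a compositional graphoid.
\end{lemma}

\begin{proof}
We show by induction on its size that every uniform set $U$ is settled. Single nodes are settled by assumption.

If two settled sets $A,B$ share a node $j$, then $K(A)\subseteq C_j\subseteq T(B)$ and $K(B)\subseteq C_j\subseteq T(A)$. Their union is then settled by Lemma~\ref{lem:ring}. So the maximal settled subsets of $U$ partition $U$. Call them classes, and suppose that there are at least two.

By Lemma~\ref{lem:ring} and maximality, the relation $K(A)\subseteq T(B)$ between distinct classes has no cycles. Hence there is a class $B$ such that $K(A)\not\subseteq T(B)$ for every other class $A$. Put $R=U\setminus T(B)$. Since $U$ is uniform, $K(A)\setminus U=K(B)\setminus U$. It follows that $K(A)$ meets $R$ for every class $A\ne B$. Thus $R$ is nonempty, and each of its nodes has a link to a node of $R$ in another class. By Lemma~\ref{lem:cycle}, $R$ contains a chordless cycle $M$ whose nodes lie in distinct classes.

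A node $l\in B$ has $C_l\subseteq T(B)$, so it has no link to $M$. As $D$ is anchored, $l\notin H(M)$. So $H(M)$ is a proper uniform subset of $U$, and it is settled by induction. It must then lie within one class, although $M$ meets at least two. This contradiction shows that $U$ is settled. Finally take $U=s$.
\end{proof}

\begin{lemma}\label{lem:nec}
If $D$ is not anchored, then some regular Gaussian distribution on $\mathbb R^N$ satisfies $L_i(c)$ and violates $i\ci k\cd r_i\setminus\{k\}$ for some $k\in s$. In it, each variable outside $s\cup\{i\}$ is independent of all the others.
\end{lemma}

\begin{proof}
Take the variables outside $s\cup\{i\}$ to be standard normal and independent of all others, so that conditioning on $b$ has no effect. The concentration matrix of the remaining variables will be the Gram matrix of linearly independent Euclidean vectors $y_k$, $k\in s\cup\{i\}$.

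The residual of a vector on a family of vectors is its component orthogonal to their span. The concentration matrix of the margin $C_j\cup\{i,j\}$ is a Schur complement, namely the Gram matrix of the residuals on $(y_k)_{k\in\bar C_j}$. Hence
\begin{equation}\label{eq:gram}
i\ci j\cd C_j\iff\text{the residuals of $y_i$ and $y_j$ on $(y_k)_{k\in\bar C_j}$ are orthogonal.}
\end{equation}
For this it suffices that the residual of one of the two vectors is orthogonal to the other vector.

Choose a chordless cycle $M$ and a node $z\in H(M)$ without a link to $M$. Then $z\notin M$ and $M\subseteq\bar C_z$. There is a chain $M=U_0\subset\dots\subset U_m$ in which each step adds one node that splits the current set, and the last step adds $z$. For each set $U$ of the chain, we construct vectors $x_k$, $k\in U$, with two properties:
\begin{itemize}
\item[(I)] up to a factor, their only linear relation is $\sum_{k\in M}x_k=0$;
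\item[(II)] if $e_j$ is the residual of $x_j$ on $(x_k)_{k\in\bar C_j\cap U}$, then the $e_j$, $j\in U$, satisfy exactly one linear relation $\sum_{j\in U}\lambda_je_j=0$ up to a factor, and all $\lambda_j$ are nonzero.
\end{itemize}

{\bf The cycle.} Let $u_k$, $k\in M$, be orthonormal, with average $\bar u$, and put $x_k=u_k-\bar u$. Then (I) holds. As $M$ is chordless, $\bar C_j\cap M=M\setminus\{j,j^+\}$. Within the span of all $x_k$, the vectors orthogonal to those with $k\ne j,j^+$ are the multiples of $u_j-u_{j^+}$. So $e_j=(u_j-u_{j^+})/2$, and (II) holds with all $\lambda_j=1$.

{\bf Adding a splitting node.} Suppose that (I) and (II) hold for $U$ and that $l$ splits $U$. Let $V$ be the span of the $x_k$; it has dimension $|U|-1$. The set $W=\{j\in U:l\in\bar C_j\}$ is neither empty nor all of $U$. So, by (II),
\[
w=\sum_{j\in W}\lambda_je_j\ne0 .
\]
Take a unit vector $\xi$ orthogonal to $V$ and put $x_l=\xi+\varepsilon w$, with $\varepsilon>0$. This preserves (I).

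Let $e_j'$ denote the residuals for $U\cup\{l\}$. For $j\in U\setminus W$, we have $e'_j=e_j$. For $j\in W$, let $w_j$ be the residual of $w$ on $(x_k)_{k\in\bar C_j\cap U}$. The residual of $x_l$ on this family is $\xi+\varepsilon w_j$, so
\[
e_j'=e_j-\frac{\varepsilon\langle e_j,w\rangle}{1+\varepsilon^2\|w_j\|^2}\,(\xi+\varepsilon w_j).
\]
As $\varepsilon\to0$, it follows that $e_j'\to e_j$ for all $j\in U$, and that
\[
h:=-\frac1{\varepsilon\|w\|^2}\sum_{j\in U}\lambda_je_j'\ \longrightarrow\ \xi .
\]
Also $e_l'\to\xi$.

Fix $j_0\in U$. By (II), the $e_j$ with $j\ne j_0$ form a basis of $V$. Thus $h$ and the $e_j'$, $j\in U\setminus\{j_0\}$, converge to a basis of $V\oplus\mathbb R\xi$. For small $\varepsilon$ they form a basis of this space, and then so do the $e_j'$, $j\in U$. Moreover,
\[
e_l'=a\,h+\sum_{j\in U\setminus\{j_0\}}a_je_j',\qquad\text{with } a\to1\text{ and } a_j\to0 .
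\]
Put $a_{j_0}=0$. In the basis $(e'_j)_{j\in U}$, the coefficients of $e_l'$ are $a_j-a\lambda_j/(\varepsilon\|w\|^2)$. All of them are nonzero for small $\varepsilon$. Fixing such an $\varepsilon$ gives (II) for $U\cup\{l\}$.

{\bf Adding node $i$.} Now let $U=U_m$. For $j\in U\setminus\{z\}$, write $e_j=\sum_{k\in U}\theta_{jk}x_k$, where $\theta_{jj}=1$ and $\theta_{jk}=0$ for $k\in C_j$. By (II), these $e_j$ are linearly independent, while $\sum_{k\in M}x_k=0$. Hence the coefficient vectors $\theta_j$ and the indicator vector of $M$ are linearly independent in $\mathbb R^U$. We can therefore choose $\rho\in\mathbb R^U$ with
\[
\sum_{k\in U}\theta_{jk}\rho_k=0\quad\text{for } j\in U\setminus\{z\},\qquad\sum_{k\in M}\rho_k=1 .
\]
Take orthonormal vectors $\eta$, $\eta'$ and $y_k$, $k\in s\setminus U$, all orthogonal to every $x_k$. Put
\[
y_k=x_k+\rho_k\eta\quad\text{for } k\in U,\qquad y_i=\eta+\eta' .
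\]
Then $\sum_{k\in M}y_k=\eta$. Together with (I), this shows that the $y_k$, $k\in s\cup\{i\}$, are linearly independent.

We check \eqref{eq:gram} for each $j\in s$. If $j\notin U$, then $y_j$ is orthogonal to all the other vectors. If $j\in U\setminus\{z\}$, then $\sum_{k\in U}\theta_{jk}y_k=e_j$, and $e_j$ is orthogonal to every $y_k$ with $k\in\bar C_j$. So $e_j$ is the residual of $y_j$, and it is orthogonal to $y_i$. If $j=z$, then $\eta$ lies in the span of $(y_k)_{k\in\bar C_z}$, because $M\subseteq\bar C_z$. The residual of $y_i$ is then $\eta'$, which is orthogonal to $y_z$. Thus $L_i(c)$ holds.

Finally, the concentration $\langle y_i,y_k\rangle=\rho_k$ is nonzero for some $k\in M$. For this $k$, the statement $i\ci k\cd r_i\setminus\{k\}$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
{\bf $(a)\Rightarrow(b)$:} By Lemma~\ref{lem:suff}, $L_i(c)$ is equivalent to $i\ci s_i\cd b_i$. The same is true for the list of $(P1)$, whose system is admissible. This deals with the lists of single nodes.

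Let $i,j$ be a missing dashed line, labelled so that $\pa(i)\subseteq c_{ij}$. Suppose that $L_i(c)$ holds. By weak union, $i\ci r_i\setminus c_{ij}\cd c_{ij}$. Given this, $i\ci j\cd c_{ij}$ implies $i\ci j\cd r_i$ by composition and weak union. The converse follows by contraction and decomposition. So $L_{ij}(c)$ is equivalent to the corresponding list of $(P1)$.

{\bf $(b)\Rightarrow(c)$:} Regular Gaussian distributions are compositional graphoids.

{\bf $(c)\Rightarrow(a)$:} Let $Z_n$, $n\in N$, be independent standard normal variables, and put $X_n=Z_n$ unless stated otherwise. A failure of (A1) or (A2) at a pair $i,j$ is of one of three kinds.

First, suppose that $k\in c_{ij}\setminus r_i$. Put $X_k=Z_i+Z_j+Z_k$. The relevant list of $(P1)$, which is $L_i$ or $L_{ij}$, involves only the independent variables in $r_i\cup\{i,j\}$, so it holds. But $i\ci j\cd c_{ij}$ fails.

Second, suppose that $j\in s_i$ and $k\in b_i\setminus c_{ij}$. Put $X_i=X_k+Z_i$ and $X_j=X_k+Z_j$.

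Third, suppose that $i,j$ is a missing dashed line, with $k\in\pa(i)\setminus c_{ij}$ and $l\in\pa(j)\setminus c_{ij}$. Put $X_i=X_k+Z_i$ and $X_j=X_l+Z_j$, and put $X_l=Z_k+Z_l$ if $l\ne k$.

In the last two cases, the relevant list of $(P1)$ holds by construction. The pair $(X_i,X_j)$ is correlated and independent of $X_{c_{ij}}$, so again $i\ci j\cd c_{ij}$ fails. All three distributions are regular. Hence $(c)$ implies (A1) and (A2), and Lemma~\ref{lem:nec} then gives (A3).
\end{proof}

The global Markov property requires every independence that is given by separation in $G$. For distributions that are compositional graphoids, it is equivalent to $(P1)$; this is Corollary~1 of \citet{SadWer16}, which rests on \citet{SadLau14}. Thus we have:

\begin{coro}\label{cor:1}
Let $c$ be admissible. A distribution that is a compositional graphoid satisfies $(Pc)$ if and only if it satisfies the global Markov property of $G$.
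\end{coro}

Condition (A3) can also be expressed through the global property, without reference to local equivalence. Let $G^i$ arise from $G$ by coupling all pairs within $r_i$, each by the type of edge that the ordering prescribes. This removes all constraints among the variables on which $X_i$ is regressed.

\begin{coro}\label{cor:2}
Let $c$ satisfy {\rm(A1)} and {\rm(A2)}. Then $c$ is admissible if and only if, for every node $i$, the statements of $(Pc)$ for the missing edges of $G^i$ are equivalent to the global Markov property of $G^i$ for all distributions that are compositional graphoids.

If some $D_i$ is not anchored and $s_i$ induces a complete subgraph of $G$, then a regular Gaussian distribution satisfies $(Pc)$ but not the global Markov property of $G$ itself.
\end{coro}

\begin{proof}
The missing edges of $G^i$ are exactly those occurring in $L_i$ and in the lists $L_k$, $L_{kl}$ of responses $k,l$ outside $r_i$. For these pairs, $(P1)$ uses the same sets in $G$ and in $G^i$. If $c$ is admissible, Theorem~\ref{thm:1} shows that these statements of $(Pc)$ are equivalent to $(P1)$ for $G^i$, and hence to its global property.

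If $D_i$ is not anchored, take the distribution of Lemma~\ref{lem:nec}. Each missing edge of $G^i$ occurs in $L_i$ or has an endpoint outside $s_i\cup\{i\}$. So all its statements in $(Pc)$ hold, while $(P1)$ fails. The same argument applies to $G$ when $s_i$ induces a complete subgraph.
\end{proof}

The conditioning digraph also shows which assumptions are needed. Call a uniform set \emph{divisible} if it is a single node or the disjoint union of two divisible sets.

\begin{theorem}\label{thm:2}
Let {\rm(A1)} hold at a node $i$ with $s_i\ne\emptyset$. Then $L_i(c)$ is equivalent to $i\ci s_i\cd b_i$
\begin{itemize}
\item[$(a)$] for all distributions satisfying composition if and only if $D_i$ has no cycle;
\item[$(b)$] for all distributions satisfying intersection if and only if the complement of $D_i$ has no cycle;
\item[$(c)$] for all distributions if and only if the links of $D_i$ form a strict linear order;
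\item[$(d)$] as a formal consequence of $(i)$ to $(vi)$ if and only if $s_i$ is divisible.
\end{itemize}
\end{theorem}

\begin{proof}
Only the implication from $L_i(c)$ to \eqref{eq:local} is in question. For an ordering $j_1,\dots,j_n$ of $s$, write $S_t=\{j_1,\dots,j_t\}$ and $S_0=\emptyset$.

{\bf $(a)$:} If there is no cycle, order the nodes so that $C_{j_t}\subseteq S_{t-1}$. Suppose that $[\emptyset,S_{t-1}]$ is null, and write $j=j_t$. By \eqref{eq:com}, the null intervals $[C_j,S_{t-1}]$ and $[C_j,C_j\cup\{j\}]$ make $[C_j,S_t]$ null. As $[\emptyset,C_j]$ is null, so is $[\emptyset,S_t]$, by \eqref{eq:con}. Induction gives \eqref{eq:local}.

If $M$ is a cycle, let all variables in $M\cup\{i\}$ equal one standard normal variable, and let the others be independent standard normal. This Gaussian distribution satisfies composition and violates \eqref{eq:local}. It satisfies $L_i(c)$, because the statement for $j\in M$ conditions on $X_{j^+}=X_i$.

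{\bf $(b)$:} If the complement has no cycle, order the nodes so that $\bar C_{j_t}\subseteq S_{t-1}$. Suppose that $[s\setminus S_{t-1},s]$ is null, and write $j=j_t$ and $T=C_j\cup\{j\}$. By \eqref{eq:int}, the null intervals $[s\setminus S_{t-1},T]$ and $[C_j,T]$ make $[s\setminus S_t,T]$ null. As $[T,s]$ is null, so is $[s\setminus S_t,s]$. Induction gives \eqref{eq:local}.

If $M$ is a cycle of the complement, give $x\in\{-1,1\}^N$ a probability proportional to $1+\frac12\prod_{k\in M\cup\{i\}}x_k$. This distribution is strictly positive and violates \eqref{eq:local}. For $j\in s\setminus M$, the variable $X_j$ is independent of all others. For $j\in M$, the margin on $c_{ij}\cup\{i,j\}$ omits a node of $M$, so its variables are mutually independent. Hence $L_i(c)$ holds.

{\bf $(c)$:} For a linear order we can arrange $C_{j_t}=S_{t-1}$, and \eqref{eq:con} suffices. Conversely, by $(a)$ and $(b)$, neither $D$ nor its complement has a cycle. So each pair of nodes carries exactly one link, and these links form a linear order.

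{\bf $(d)$:} Let a uniform set $U$ be the disjoint union of settled sets $A$ and $B$. Then $K(A)\subseteq K(U)\cup B\subseteq T(B)$, and likewise $K(B)\subseteq T(A)$. So the intervals of $A$ and $B$ share the member $K(A)\cup K(B)$, and $U$ is settled by \eqref{eq:merge} and \eqref{eq:span}. This uses only $(i)$ to $(vi)$, which proves sufficiency.

For the converse, start with the single nodes as classes. Unite two classes $A,B$ whenever $[K(A),T(A)]$ and $[K(B),T(B)]$ have a common member. By the first paragraph of the proof of Lemma~\ref{lem:ring}, the union is uniform, so all classes stay divisible. If $s$ is not divisible, the process ends with at least two classes, whose intervals are pairwise disjoint.

Let $\mathcal J$ consist of the trivial statements, the statements $i\ci T\setminus K\cd b\cup K$ with $[K,T]$ inside the interval of a class, and their symmetric versions. It contains $L_i(c)$ but not \eqref{eq:local}, and it is closed under $(i)$ to $(iii)$. Consider two premises of $(iv)$, $(v)$ or $(vi)$ in $\mathcal J$, with $\alpha,\beta,\delta$ nonempty. Then $\alpha=\{i\}$, since $\beta$ and $\delta$ cannot both equal $\{i\}$. The intervals of the premises have a common member, so they lie inside the interval of the same class. The interval of the conclusion is the smallest one containing both, so it lies there too. Thus $\mathcal J$ is closed under all six properties.
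\end{proof}

If $D_i$ is a single cycle through $n\ge3$ nodes, its only uniform sets are the single nodes and $s_i$. It is then anchored, but $s_i$ is not divisible. In this case the equivalence holds for every distribution that is a compositional graphoid, and it does not follow formally from $(i)$ to $(vi)$.

\section{Discussion}

Theorem~\ref{thm:1} accounts for the four known pairwise properties: their conditioning digraphs are transitive or free of cycles. It also shows how much freedom remains. Different responses may use different properties. For a response with $n$ missing arrows, one may order the omitted regressors in any way and condition each on the parents and on an arbitrary subset of its predecessors. One ordering alone gives $2^{n(n-1)/2}$ choices. Cycles are permitted too, precisely when the digraph is anchored.

The converse matters when regressors are discarded one at a time, each with its own set of covariates. If the resulting digraph is not anchored, all the independences used may hold exactly in a regular Gaussian distribution, while the response still depends on the discarded variables. No sample size protects against this. Nor does it help to assume singleton transitivity, or any other property shared by all regular Gaussian distributions. The admissible systems are the same for every family that contains these distributions and consists of compositional graphoids.

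Local equivalence asks that a regression be correctly specified whatever holds among the variables of its past. For one fixed graph, a system that is not admissible can still be equivalent to the global property by drawing on missing edges in that past. In the second example after Theorem~\ref{thm:1}, for instance, mutual independence of $X_1,X_2,X_3$ would make the three statements sufficient. The reduced regressor sets of \citet{PeaMes99} rely on separations of this kind. By Corollary~\ref{cor:2}, a failure of (A3) cannot be repaired in this way when the omitted regressors are pairwise coupled. We have not classified such graph-specific equivalences in general.

\end{document}
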